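# Approximating And Learning Order-Based Auctions For Dependent Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elkind [12] proved that for independent bidders with finite supports, the optimal auction is order-based and can be learned in polynomial time. She asked how hard it is to find the best order-based auction when values are dependent. We answer this question for $n$ bidders with at most $K$ values each and an explicitly listed joint distribution. The best order-based auction can be approximated within a factor of $\min\{K,n^2\}$. It is NP-hard to achieve $K-\epsilon$ for any fixed $K\ge2$, or $n^{2-\epsilon}$ when $K$ is unrestricted. We then determine how much independence helps, again for unrestricted $K$. For $d$-wise independent values we obtain the ratios $O(n)$ for $d=2,3$, $O(\log n)$ for $d=4,5$, and $14$ for $d\ge6$. In the first two cases, the ratios $n^{1-\epsilon}$ and $(\log n)^{1-\epsilon}$ are NP-hard to achieve. Thus, unless P = NP, a constant ratio is possible exactly when $d\ge6$. Finally, we show that learning the best order-based auction exactly takes $K^n$ revenue queries, up to factors polynomial in $n$ and $K$.

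## 1 Introduction

An *order-based auction* ranks all possible bids of all bidders in a single list, together with a cutoff. The highest-ranked bid wins if it is above the cutoff, and the winner pays the least value with which he would still have won. Elkind [12] introduced this class and showed that, for independent values, it contains the finite support version of Myerson's optimal auction [20]. She also showed that the best list can be found with $O(n^2K^2)$ comparisons of expected revenues, where $n$ is the number of bidders and $K$ is the size of their supports.

Order-based auctions remain truthful and succinct when the values are dependent. For this reason, the concluding section of [12] proposes the problem of finding the best one for a general joint distribution, and asks for either a polynomial-time algorithm or a hardness result. One might expect a constant-factor approximation at least, since Ronen's lookahead auction [22] achieves a factor of 2 for the unrestricted problem.

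We show that the restricted problem is much harder. There is a very simple $K$-approximation: for each $k$, offer every bidder his $k$th value as a price, and keep the best of these $K$ auctions. For every fixed $K\ge 2$, it is NP-hard to improve this to $K-\epsilon$. Discarding all but the best two bidders gives an $n^2$-approximation, and when $K$ may grow with $n$, it is NP-hard to improve this to $n^{2-\epsilon}$.

Our main result describes what happens between arbitrary dependence and full independence. Suppose that any $d$ of the values are independent. The following bounds hold for every constant $\epsilon>0$, when $K$ is part of the input and numbers are written in binary.

| Independence | Ratio achieved in polynomial time | Ratio that is NP-hard |
|---|---|---|
| none | $n^2$ | $n^{2-\epsilon}$ |
| $d=2,3$ | $2n+6$ | $n^{1-\epsilon}$ |
| $d=4,5$ | $2\ln n+8$ | $(\ln n)^{1-\epsilon}$ |
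| $d\ge6$ | $14$ | |

The number six has a short explanation. A sale involves a winner and a runner-up, and conditioning on these two leaves $(d-2)$-wise independence among the others. Suppose that $\lambda$ of the others are expected to outrank the runner-up. The probability that none does can be a constant for $d\le3$ and of order $1/\lambda$ for $d\le5$, but it is $O(1/\lambda^2)$ for $d\ge6$. Integrating over $\lambda\le n$ gives $n$, $\log n$ and a constant. Most of our work goes into constructing distributions with exact limited independence in which this extra revenue is available only to a seller who can find a large independent set in a given graph.

We also consider the learning model of [12]. For every joint distribution, $O(n^2K^n)$ revenue comparisons suffice to find the best order-based auction. Conversely, $\Omega(K^{n-2}/n)$ queries are necessary, even if the oracle reports exact revenues and the values are $\lfloor n/2\rfloor$-wise independent. This bound needs no complexity assumption.

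**Related work** Papadimitriou and Pierrakos [21] showed that finding the optimal deterministic auction for dependent values is NP-hard with three bidders. Dobzinski, Fu and Kleinberg [11] compute the optimal randomized auction by linear programming. The order-based problem behaves differently: it is easy for any fixed number of bidders, but admits no constant-factor approximation in general unless P = NP.

The level auctions of Morgenstern and Roughgarden [19] are closely related to order-based auctions, but that paper concerns sample complexity. The closest hardness results we know are for the narrower family of second-price auctions with personalized reserves. Optimizing over that family is APX-hard, and constant-factor algorithms exist [23, 9].

Caragiannis, Gravin, Lu and Wang [7] showed that posted prices are robust to pairwise independence. Gravin and Wang [15] showed that Myerson's auction retains a constant fraction of its revenue under 3-wise independence. These results bound how much revenue a mechanism can lose to dependence. We need to bound how much the best ordering can gain from it.

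We use several known ideas. Our posted prices follow the threshold method for prophet inequalities [24, 8, 7]. The probability that none of several events occurs under limited independence is studied in [5]. Geometrically growing values are familiar from hardness proofs for item pricing [6], and repairing small errors in marginals goes back at least to [4]. The hardness results from which we reduce are stated where they are used.

## 2 Preliminaries and notation

There are $n\ge2$ bidders and one object. The value $v_i$ of bidder $i$ lies in a known set $W_i=\{w_i^1<\dots<w_i^{K_i}\}$ of nonnegative rationals, where $K_i\le K$. We call $(i,k)$ a *point* and $k$ its *level*. The *bid* of $i$ is the point corresponding to $v_i$.

An *ordering* $\pi$ is a linear order on the points and a cutoff symbol $\perp$, in which each bidder's points appear by increasing level. The *price offered to $i$* is the least $w_i^k$ such that $(i,k)$ is above $\perp$ and above all other bids. It is $\infty$ if there is no such $k$. Bidder $i$ wins, and pays this price, if and only if $v_i$ is at least the price. This is the order-based auction of [12].

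Let $R(\pi)$ be the expected revenue of this auction, and let $\mathrm{OPT}=\max_\pi R(\pi)$. An *$r$-approximation* is an ordering with $R(\pi)\ge \mathrm{OPT}/r$. The values are *$d$-wise independent* if every set of at most $d$ of them is mutually independent.

In the hardness results, the joint distribution is given as a list of value profiles with rational probabilities. From this list one can compute $R(\pi)$ in polynomial time, so the results also apply to algorithms that use a revenue oracle. We allow values of probability zero. These occur only in Section 4.1, where they could equally be given a negligible positive probability.

We will use two elementary estimates.

**Lemma 1.** *Let $X$ be a sum of indicator variables with mean $\lambda>0$. If they are pairwise independent, then $\Pr[X=0]\le1/(1+\lambda)$. If they are 4-wise independent, then $\Pr[X=0]\le4/\lambda^2$ and $\Pr[X\le\lambda/2]\le64/\lambda^2$.*

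*Proof.* In the first case, $\Pr[X>0]\ge\lambda^2/\mathbf E[X^2]\ge\lambda^2/(\lambda+\lambda^2)$. In the second case we may assume $\lambda\ge1$. Then $\mathbf E[(X-\lambda)^4]\le\lambda+3\lambda^2\le4\lambda^2$, and Markov's inequality gives both bounds. □

**Lemma 2.** *Fix an ordering and a set of $r$ bidders. For each point $z$ of one of them, let $g_z$ be its marginal probability, and let $\lambda_z$ be the total probability of the points above $z$ that belong to the other $r-1$ bidders. For every nonincreasing $\phi:[0,\infty)\to[0,1]$,*
$$\sum_z g_z\,\phi(\lambda_z)\le1+\int_0^r\phi(\lambda)\,d\lambda .$$

*Proof.* Let $\Lambda_z$ be the total probability of the points of all $r$ bidders at or above $z$. Then $\lambda_z\ge(\Lambda_z-1)^+$. The intervals $(\Lambda_z-g_z,\Lambda_z]$ partition $(0,r]$, so the sum is at most $\int_0^r\phi((x-1)^+)\,dx$. □

## 3 Auction design for dependent values

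**Arbitrary distributions** We begin with an exact algorithm. It needs only an oracle that selects the better of two orderings, breaking ties arbitrarily.

**Theorem 1.** *For every joint distribution, the best ordering can be found with at most $n(n+2)K^n$ revenue comparisons and $K^n\mathrm{poly}(n,K)$ further steps.*

*Proof.* Regard the points of each bidder as a chain, and $\perp$ as a chain of length one. A *prefix* is a union of initial segments of these $n+1$ chains. Given a profile, mark $\perp$ and the $n$ bids, and call the second-highest marked element the *pivot*.

Let $B$ be the set of elements below $z$. Then $z$ is the pivot exactly when it is marked and precisely one marked element lies outside $B\cup\{z\}$. If that element is $\perp$, there is no sale. Otherwise, its owner pays his lowest value outside $B\cup\{z\}$. Hence the expected revenue collected on profiles with pivot $z$ depends only on $(B,z)$.

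Consequently, $R(\pi)$ is the length of the path that $\pi$ traces through the prefixes, for fixed but unknown edge lengths. We compute a longest path to each prefix by dynamic programming. There are at most $n+1$ candidates, one for each possible last element. Two candidates can be compared by appending the same completion to both and calling the oracle.

If a prefix misses two chains entirely, none of its elements can be a pivot. All paths to it have length zero, so it needs no processing. At most $2K^n+nK^{n-1}\le(n+2)K^n$ prefixes remain, and each takes at most $n$ comparisons. □

Given prices $p_i\in W_i\cup\{\infty\}$, define a *posted-price ordering* as follows. Put the points with $w_i^k<p_i$ below $\perp$. Above $\perp$, put each bidder's remaining points in one block, and arrange the blocks by increasing $p_i$. On every profile, this ordering earns $\max\{p_i:v_i\ge p_i\}$, or zero if no bidder accepts his price.

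**Theorem 2.** *For every joint distribution, a $\min\{K,\binom n2\}$-approximation can be found in polynomial time using revenue comparisons.*

*Proof.* For each $k\le K$, consider the posted prices $p_i=w_i^k$, with $p_i=\infty$ if $k>K_i$. On every profile, one of these $K$ orderings earns $\max_i v_i$. Their expected revenues therefore sum to at least OPT.

For the second bound, fix a best ordering and classify the profiles by the pair of bidders with the two highest-ranked bids. Some pair accounts for at least $\mathrm{OPT}/\binom n2$. Moving the points of all other bidders to the bottom does not change the outcome on the profiles of that pair. It thus suffices to apply Theorem 1 to every pair. We return the best of all the orderings considered. □

**Limited independence** The next algorithm uses only the marginal distributions. A revenue oracle provides these through prices posted to one bidder at a time.

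**Theorem 3.** *For $d$-wise independent values, one can compute from the marginals, in polynomial time, a posted-price ordering with approximation ratio at most $2n+6$ if $d\ge2$, at most $2\ln n+8$ if $d\ge4$, and at most $14$ if $d\ge6$.*

*Proof.* Set
$$\rho_i(\theta)=\max_{w\in W_i}\,(w-\theta)^+\Pr[v_i\ge w].$$
These functions are continuous, nonincreasing and piecewise linear. We can therefore compute the unique $\theta\ge0$ with $\sum_i\rho_i(\theta)=\theta$. If $\theta=0$, all values are zero almost surely, so assume $\theta>0$.

For each bidder with $\rho_i(\theta)>0$, post a maximizing price $p_i>\theta$ and let $q_i=\Pr[v_i\ge p_i]$. Post $\infty$ to the others, and let $q=\sum_iq_i$. By Lemma 1, some bidder accepts with probability at least $q/(1+q)$. By pairwise independence, $i$ is the only bidder to accept with probability at least $q_i(1-q)^+$. The revenue is therefore at least
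$$\theta\,\frac q{1+q}+(1-q)^+\sum_i(p_i-\theta)q_i=\theta\left(\frac q{1+q}+(1-q)^+\right)\ge\frac\theta2 .$$

Now fix any ordering $\pi$, and let $P_i$ be the payment of bidder $i$. Since at most one bidder pays,
$$R(\pi)\le\theta+\sum_i\mathbf E[(P_i-\theta)^+].$$
Split the $i$th expectation according to the highest element $z$ among $\perp$ and the other bids. This element determines the price $w$ offered to $i$. The case $z=\perp$ contributes at most $\rho_i(\theta)$.

Suppose that $z$ belongs to bidder $j$. The event that $v_i\ge w$ and $j$ bids $z$ has probability $\Pr[v_i\ge w]\,g_z$. Conditioned on this event, any $d-2$ of the remaining values are independent and have their original marginals. By Lemma 1, the conditional probability that none of the remaining bidders bids above $z$ is at most $\phi(\lambda_z)$. Here $\lambda_z$ is defined as in Lemma 2 for the bidders other than $i$, and we may take
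$$\phi(\lambda)=1\ \ (d\ge2),\qquad\phi(\lambda)=\min\{1,1/\lambda\}\ \ (d\ge4),\qquad\phi(\lambda)=\min\{1,4/\lambda^2\}\ \ (d\ge6).$$

Thus $z$ contributes at most $\rho_i(\theta)g_z\phi(\lambda_z)$. Summing over $z$ by Lemma 2, and then over $i$, we obtain
$$R(\pi)\le\theta\left(3+\int_0^n\phi(\lambda)\,d\lambda\right).$$
In the three cases, the integral is at most $n$, $1+\ln n$ and $4$, respectively. □

## 4 Hardness of approximation

Most of our instances have one *buyer* and $m$ *signal bidders*. The signal bidders have negligible values and matter only because they set the buyer's price.

Write $[L]=\{1,\dots,L\}$. Let $\mathcal D_1,\dots,\mathcal D_T$ be distributions on $[L]^m$, and let $M\ge2$. The buyer has *type* $t\in[T]$ with probability $g_t$ proportional to $M^{-t}$, and his value is then $w^t=1/g_t$. Given $t$, the vector of signal levels is drawn from $\mathcal D_t$. A signal bidder at level $k$ has value $k/(LM)$. Define the *score* of an ordering by
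$$S(\pi)=\sum_{t=1}^T\Pr_{\mathcal D_t}[\text{the buyer is offered the price }w^t].$$

**Lemma 3.** *For every ordering, $S(\pi)\le R(\pi)\le S(\pi)+T/M$.*

*Proof.* Sales in which the buyer pays his full value contribute exactly $S(\pi)$. For each type $t\ge2$, sales at lower prices contribute at most $g_tw^{t-1}=1/M$. Sales to signal bidders contribute at most $1/M$ in total. □

### 4.1 Arbitrary distributions

We first use a theorem of Feldman [13]. For every constant $\eta>0$, given an explicit distribution of labelled Boolean examples, it is NP-hard to distinguish between the following cases:

(i) some conjunction of literals agrees with the label with probability at least $1-\eta$;

(ii) every conjunction, and each constant function, agrees with probability at most $1/2+\eta$.

In fact, (ii) can be required of all halfspaces [14].

**Theorem 4.** *For every fixed $K\ge2$ and $\epsilon\in(0,1)$, it is NP-hard to find a $(K-\epsilon)$-approximation.*

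*Proof.* We may assume that the probability of a positive label is within $\eta$ of $1/2$, since otherwise a constant function rules out (ii). Represent an example by the set of literals that it falsifies. Let $P$ and $Q$ be the distributions of this set for negative and positive examples, respectively. For a set $C$ of literals, write $P(C)$ and $Q(C)$ for the probabilities of intersecting $C$.

The agreement of the conjunction of $C$ is within $\eta$ of $(1+P(C)-Q(C))/2$. Set $\gamma=4\eta$. In case (i), some $C$ has $P(C)-Q(C)\ge1-\gamma$. In case (ii), every $C$ has $P(C)-Q(C)\le\gamma$.

Take $K-1$ copies of the set of literals, numbered $2,\dots,K$. Each element of each copy is a signal bidder with two levels. To sample from $\mathcal D_t$, where $t\in[K]$, draw a set in each copy independently, using $P$ in copies $2,\dots,t$ and $Q$ in the others. The elements of these sets are at the high level, and all other signals are at the low level. For fixed $K$, this instance has polynomial size.

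In case (i), put all signal points below $\perp$ except for the high points of the copies of $C$. Put the buyer's points above $\perp$, and insert the high points of the $t$th copy of $C$ between $w^{t-1}$ and $w^t$. Under $\mathcal D_t$, the price is $w^t$ with probability at least $1-K\gamma$. Hence $\mathrm{OPT}\ge K(1-K\gamma)$.

In case (ii), fix an ordering. Let $B_t$ be the event that the buyer's price is at least $w^t$, and let $B_{K+1}$ be the event that it is infinite. For $2\le t\le K$, either $B_t$ is certain, or it is the event that some member of a fixed set of signals is high. The distributions $\mathcal D_t$ and $\mathcal D_{t-1}$ differ only in copy $t$. Conditioning on the other copies gives $\mathcal D_t(B_t)-\mathcal D_{t-1}(B_t)\le\gamma$. Therefore
$$S(\pi)=\sum_{t=1}^K\big(\mathcal D_t(B_t)-\mathcal D_t(B_{t+1})\big)\le1+\sum_{t=2}^K\big(\mathcal D_t(B_t)-\mathcal D_{t-1}(B_t)\big)\le1+K\gamma .$$
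By Lemma 3, the gap between the two cases exceeds $K-\epsilon$ when $\gamma$ and $1/M$ are small enough. □

Let $\alpha(G)$ denote the independence number of a graph $G$. Zuckerman [25] proved that for every constant $\eta>0$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha(G)\ge N^{1-\eta}$ from those with $\alpha(G)\le N^\eta$. The next reduction makes the seller solve this problem twice: once to choose who buys, and once to choose who sets the price.

**Theorem 5.** *For every $\epsilon\in(0,1)$, it is NP-hard to find an $n^{2-\epsilon}$-approximation, even when $K=O(n^2)$.*

*Proof.* Let $G$ be a graph on $[N]$, where $N\ge2$, and set $T=N^2$ and $M=N^2T$. There are $2N$ bidders $b_1,\dots,b_N,s_1,\dots,s_N$. For convenience, number their levels $0,\dots,T+1$, and call $T+1$ the *top* level. Level 0 has value zero. At level $t\ge1$, bidder $b_i$ has value $u_{i,t}=M^{(i-1)(T+1)+t}$, and $s_j$ has value $t/(T+1)$.

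For each triple $(i,j,t)\in[N]^2\times[T]$, there is a profile in which:

- $b_i$ and $s_j$ are at level $t$;
- $b_{i'}$ is at the top level for each neighbour $i'<i$ of $i$;
- $s_{j'}$ is at the top level for each neighbour $j'$ of $j$;
- all other bidders are at level 0.

Its probability is $1/(Zu_{i,t})$, where $Z$ is a normalizing constant. An ordering *captures* the triple if $b_i$ wins and pays $u_{i,t}$ on this profile. Any other outcome earns at most $u_{i,t}/M$. Thus, if $\pi$ captures $c$ triples, then $c\le ZR(\pi)\le c+1$.

Let $I$ be an independent set. Put below $\perp$ all level-0 points, and all points of bidders whose index is outside $I$. Then, for $t=1,\dots,T+1$ in turn, append the points $(s_j,t)$ with $j\in I$, followed by the points $(b_i,t)$ with $i\in I$. This ordering captures all $|I|^2T$ triples with $i,j\in I$.

Conversely, fix any ordering, and denote it by $\prec$. In the profile $(i,j,t)$, let $z_{ij}$ be the highest among $\perp$ and the bids of the bidders other than $b_i$ and $s_j$. This element does not depend on $t$. For each $(i,j)$, it therefore lies between $(b_i,t-1)$ and $(b_i,t)$ for at most one $t$. Discard these triples, of which there are at most $N^2$. In every remaining captured triple, the price is set by $s_j$, so
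$$z_{ij}\prec(s_j,t)\prec(b_i,t).\tag{1}$$

If $j$ occurs in such a triple, then the top point of $s_j$ is above the top point of $s_{j'}$ for every neighbour $j'$ of $j$. Hence the indices $j$ that occur form an independent set.

For fixed $(j,t)$, the indices $i$ that occur also form an independent set. Indeed, if neighbours $i'<i$ both occurred, then (1) would give
$$(b_{i'},T+1)\preceq z_{ij}\prec(s_j,t)\prec(b_{i'},t),$$
which is impossible.

At most $\alpha(G)^2T+N^2$ triples are therefore captured, and
$$\alpha(G)^2T\le Z\cdot\mathrm{OPT}\le3\alpha(G)^2T.$$
The claim follows from Zuckerman's theorem with $\eta=\epsilon/5$. □

### 4.2 Limited independence

**Theorem 6.** *Let $\epsilon\in(0,1)$, and allow $K$ to be polynomial in $n$. It is NP-hard to find*

*(a) an $n^{1-\epsilon}$-approximation for 3-wise independent values;*

*(b) a $(\ln n)^{1-\epsilon}$-approximation for 5-wise independent values.*

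These statements also cover $d=2$ and $d=4$, respectively. We prove both with one construction, in which the signal bidders are the vertices of a graph. When the buyer has type $t$ and signal $j$ is at level $t$, we occasionally push all non-neighbours of $j$ to levels at most $t$. Then $j$ can set exactly the right price, unless a neighbour outranks it. The rest of the construction hides this event from every set of $d$ bidders, while adding only a constant to the revenue.

**The construction** Fix $d\in\{3,5\}$ and a graph $G$ on $N\ge10$ vertices. If $d=3$, let $H=G$. If $d=5$, form $H$ by replacing each vertex of $G$ with $N$ nonadjacent copies, and each edge with a complete bipartite graph. The $m$ vertices of $H$ are the signal bidders.

Let $L$ be the least power of two with $L\ge2m^5$. Set $T=L$ and $M=4m^5L^5$. Call a distribution on $[L]^m$ *$r$-wise uniform* if every set of at most $r$ coordinates is uniformly distributed.

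Identify $[L]$ with the field of $L$ elements, and evaluate a uniformly random monic polynomial of degree 10 at $m$ distinct field elements. The resulting distribution $U$ is 10-wise uniform and has polynomial support. Moreover, no level occurs more than ten times in any vector of its support. Let $U_{j,t}$ denote $U$ conditioned on $x_j=t$.

For a type $t$, write $a=L-t$. Call $t$ *active* if $L/N\le a<L/2$. For active $t$, pair each level $l\le a$ with the level $l+t$. These pairs are disjoint, they cover all levels above $t$, and they do not contain $t$. Giving a signal the *sign* $-$ or $+$ means moving it to the lower or upper level of its pair.

For active $t$, define a distribution $V_{j,t}$ as follows. Draw $x$ from $U_{j,t}$, and let $Y$ be the set of non-neighbours of $j$ whose levels belong to pairs. Leave the other signals unchanged, and give signs to $Y$ by the following rule.

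- If $d=3$, give all of $Y$ one common fair sign.
- If $d=5$, let $s_t$ be the least power of two with $s_t\ge4ma/L$. If $|Y|>s_t$, use 4-wise independent fair signs. Otherwise, label the members of $Y$ by distinct vectors in $\mathbb F_2^{\log_2s_t}$, using any fixed rule, and draw $u$ uniformly from this space.
  - If $u=0$, give all of $Y$ one common fair sign.
  - If $u\ne0$, match each vector $y$ with $y+u$ and give matched vectors opposite signs. Choose the orientations of the matched couples by 4-wise independent fair bits.

We draw the 4-wise independent bits from a standard sample space of polynomial size [2]. Thus $V_{j,t}$ can be listed in polynomial time.

Given $x$, the signs are $(d-2)$-wise independent and fair. This is immediate unless $d=5$ and $|Y|\le s_t$. In that case, a product of one or three distinct signs has mean zero for every $u$. The product of the signs labelled $y\ne y'$ has mean
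$$\Pr[u=0]-\Pr[u=y+y']=0.$$
It follows that under $V_{j,t}$ we have $x_j=t$, and the other coordinates are $(d-2)$-wise uniform.

Call an outcome *aligned* if the common-sign rule was used. For active $t$, put $\delta_t=1$ if $d=3$ and $\delta_t=1/s_t$ if $d=5$. For inactive $t$, put $\delta_t=0$. When $d=5$, we have $\mathbf E|Y|\le2ma/L\le s_t/2$. By Markov's inequality, in both cases,
$$\Pr[\text{aligned}\mid x]\le\delta_t,\qquad\Pr[\text{aligned}]\ge\delta_t/2.\tag{2}$$

To obtain exact independence, we use the following lemma twice. Here $hU$ denotes the signed measure with mass $h(x)U(x)$ at $x$.

**Lemma 4.** *Let $1\le r\le5$, and let $\mathcal P$ be an $(r-1)$-wise uniform distribution. For each set $J$ of $r$ coordinates, put $h_J(y)=L^r\Pr_{\mathcal P}[x_J=y]-1$, and let $h(x)=\sum_Jh_J(x_J)$. Then the marginals of $hU$ on fewer than $r$ coordinates vanish, and the marginals of $\mathcal P-hU$ on $r$ coordinates are uniform.*

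*Proof.* Each $h_J$ has mean zero in each of its coordinates. Since $U$ is $2r$-wise uniform, $\mathbf E_U[h_{J'}(x_{J'})\mid x_J]=0$ for $J'\ne J$. The marginal of $hU$ on $J$ is therefore $L^{-r}h_J$. Both claims follow. □

For active $t$, set
$$\mathcal D_t'=U+\frac1{20L}\sum_j(V_{j,t}-U_{j,t}).$$
No level occurs more than ten times, so $\sum_jU_{j,t}/L\le10U$ pointwise. Thus $\mathcal D'_t$ is a distribution, and it is $(d-2)$-wise uniform.

Consider a set $J$ of $d-1$ coordinates. If $j\in J$, then $V_{j,t}$ and $U_{j,t}$ have the same marginal on $J$. If $j\notin J$, the marginal of $U_{j,t}$ is uniform. That of $V_{j,t}$ is at most $2^{d-1}\le16$ times uniform, because signals move only within their pairs of levels.

Applying Lemma 4 to $\mathcal D_t'$ with $r=d-1$ therefore gives $|h_J|\le m/L$ and $|h|\le m^5/L\le1/2$. Hence $\mathcal D_t=\mathcal D'_t-hU$ is a $(d-1)$-wise uniform distribution, and pointwise
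$$\frac1{20L}\sum_jV_{j,t}\ \le\ \mathcal D_t\ \le\ \frac32U+\frac1{20L}\sum_jV_{j,t}.\tag{3}$$

For inactive $t\ne1$, set $\mathcal D_t=U$. Type 1 is also inactive, and we use it to repair the joint distribution of the signals. Apply Lemma 4 with $r=d$ to
$$\mathcal P=\frac1{1-g_1}\sum_{t\ge2}g_t\mathcal D_t,$$
and call the resulting function $h^*$. We have $|h^*|\le m^5L^5$ and $(1-g_1)/g_1\le2/M$. Therefore
$$\mathcal D_1=U-\frac{1-g_1}{g_1}\,h^*U$$
is a $(d-1)$-wise uniform distribution lying between $U/2$ and $3U/2$.

Every $\mathcal D_t$ is now $(d-1)$-wise uniform, so the buyer and any $d-1$ signals are independent. The mixture
$$\sum_tg_t\mathcal D_t=g_1U+(1-g_1)(\mathcal P-h^*U)$$
is $d$-wise uniform, so any $d$ signals are independent as well. All supports and bit lengths are polynomial in $N$. We have thus constructed a $d$-wise independent instance in polynomial time.

**Proposition 1.** *Let $\bar\delta=\frac1L\sum_t\delta_t$. With $I$ ranging over the independent sets of $H$,*
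$$\frac{\alpha(H)\,\bar\delta}{80}\ \le\ \mathrm{OPT}\ \le\ 6+\frac1{20}\,\mathbf E_{x\sim U}\Big[\max_I\sum_{j\in I}\delta_{x_j}\Big].$$

*Proof.* For the lower bound, take a maximum independent set $I$, and put all points of the other signals below $\perp$. For $t=1,\dots,L$ in turn, append the level-$t$ points of $I$ and then the buyer's point $w^t$.

Let $j\in I$ and let $t$ be active. By (2), an outcome of $V_{j,t}$ is aligned with sign $-$ with probability at least $\delta_t/4$. In this case the highest level in $I$ is exactly $t$, so the price is $w^t$. The lower bound follows from (3) and Lemma 3.

For the upper bound, fix any ordering. For a signal point $z$, let $F_z$ be the event that $z$ is the highest signal bid. Consider the points $z$ above $\perp$ that lead to a finite price, and write that price as $w^{t(z)}$. The event that $\perp$ is above all signal bids determines a single price, so it adds at most 1 to the score. The events $F_z$ are disjoint, and $\mathcal D_t\le3U/2$ for inactive $t$. Hence (3) gives
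$$S(\pi)\le\frac52+\frac1{20L}\sum_{z:\,t(z)\text{ active}}\ \sum_jV_{j,t(z)}(F_z).$$

If $z$ does not belong to $j$, then $V_{j,t(z)}(F_z)\le1/L$. There are $mL$ signal points, so these terms contribute at most $m^2/(20L)\le1$ in total. If $z$ belongs to $j$, the term vanishes unless $z=(j,t(z))$. Thus
$$S(\pi)\le\frac72+\frac1{20L}\sum_j\sum_{t\text{ active}}V_{j,t}(F_{(j,t)}).\tag{4}$$
We bound the aligned and the remaining outcomes separately.

For a vector $x$, let $I(x)$ be the set of signals whose bids are above those of all their neighbours. This is an independent set. In the definition of $V_{j,t}$, neither $j$ nor its neighbours move. So $F_{(j,t)}$ can occur only if $j\in I(x)$ for the initial vector $x$. By (2), the aligned outcomes contribute at most
$$\frac1{20}\,\mathbf E_{x\sim U}\sum_{j\in I(x)}\delta_{x_j}$$
to (4).

Outcomes that are not aligned occur only for $d=5$. Fix $z=(j,t)$, and let $X$ be the number of other signals whose initial bids are above $z$. Its mean is the quantity $\lambda_z$ of Lemma 2, applied to the $m$ signals. These initial bids are 9-wise independent, so Lemma 1 gives $\Pr[X\le\lambda_z/2]\le64/\lambda_z^2$.

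For $F_z$ to occur, all $X$ of these signals must belong to $Y$ and receive the sign $-$. Condition on $x$ and, if $|Y|\le s_t$, on a vector $u\ne0$. If two of these signals are matched, they cannot both receive $-$. Otherwise, their signs are 4-wise independent, and by Lemma 1 they are all $-$ with probability at most $16/X^2$. When $X>\lambda_z/2$, this is at most $64/\lambda_z^2$. Altogether,
$$\Pr[F_z\text{ and not aligned}]\le\min\{1,128/\lambda_z^2\}.$$

By Lemma 2, these outcomes contribute at most $(1+2\sqrt{128})/20<3/2$ to (4). Finally, $R(\pi)\le S(\pi)+1$ by Lemma 3. □

For part (b), we need graphs whose independent sets are hard to find even though they have inverse polylogarithmic density. These are provided by the derandomized graph products of Alon, Feige, Wigderson and Zuckerman [3].

**Lemma 5.** *For every $\epsilon\in(0,1)$, it is NP-hard to distinguish $N$-vertex graphs with $\alpha(G)/N\ge(\ln N)^{-\epsilon}$ from those with $\alpha(G)/N\le1/\ln N$.*

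*Proof.* We use two published results.

First, for every constant $\eta\in(0,1/4)$, it is NP-hard to distinguish $N_0$-vertex graphs $G_0$ with $\alpha(G_0)\ge N_0/4$ from those with $\alpha(G_0)\le\eta N_0$. This follows from the work proving the 2-to-2 Games Theorem [17, 10, 18].

Second, consider a regular graph whose nontrivial normalized eigenvalues have absolute value at most $\eta$. A random $k$-step walk stays inside a vertex set of density $\beta$ with probability at most $(\beta+\eta)^k$. If $\beta>6\eta$, this probability is at least $\beta(\beta-2\eta)^k$ [3, 16].

Fix a small $\eta<1/24$, and construct such an expander of constant degree $\Delta$ on the vertices of $G_0$. This takes polynomial time [1]. Set
$$k=\left\lceil\frac{\ln(2\ln N_0)}{\ln(1/(2\eta))}\right\rceil .$$
The vertices of $G$ are the $N=N_0\Delta^k$ walks with $k$ steps. Two walks are adjacent if the union of their vertex sets is not independent in $G_0$. A set of at least two walks is then independent exactly when all of them lie in one independent set of $G_0$.

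For large $N_0$ we have $N\le N_0^2$. If $\alpha(G_0)\le\eta N_0$, then
$$\alpha(G)/N\le\max\{1/N,(2\eta)^k\}\le1/\ln N.$$
If $\alpha(G_0)\ge N_0/4$, then $\alpha(G)/N\ge6^{-k}/4$. This is at least $(\ln N)^{-\epsilon}$ when $\eta$ is small enough and $N_0$ is large. □

*Proof of Theorem 6.* For $d=3$, we have $\delta_t\le1$ and $\bar\delta\ge1/4$. Proposition 1 gives
$$\alpha(G)/320\le\mathrm{OPT}\le7\alpha(G).$$
Since $n=N+1$, part (a) follows from Zuckerman's theorem.

For $d=5$, we have $m=N^2$ and $\alpha(H)=N\alpha(G)$. For an active type $t=L-a$,
$$\frac L{8ma}<\delta_t\le\frac L{4ma}.$$
Summing over $L/N\le a<L/2$ gives
$$\bar\delta=\Theta\!\left(\frac{\ln N}{N^2}\right),\qquad\frac1L\sum_t\delta_t^2\le\frac L{16m^2}\cdot\frac{2N}L=\frac1{8N^3}.$$

For a vertex $v$ of $G$, let $Z_v$ be the sum of $\delta_{x_j}$ over its $N$ copies, where $x\sim U$. Then $\mathbf EZ_v=N\bar\delta$, and pairwise independence gives $\operatorname{Var}Z_v\le1/(8N^2)$. Hence
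$$\mathbf E\Big[\max_I\sum_{j\in I}\delta_{x_j}\Big]\le\alpha(G)N\bar\delta+\sum_v\mathbf E\,|Z_v-N\bar\delta|\le\alpha(G)N\bar\delta+1.$$

By Proposition 1, there are absolute constants $c_1,c_2>0$ such that
$$c_1\frac{\alpha(G)}N\ln N\ \le\ \mathrm{OPT}\ \le\ 7+c_2\frac{\alpha(G)}N\ln N.$$
Apply Lemma 5 with $\epsilon/2$. It shows that distinguishing $\mathrm{OPT}\ge c_1(\ln N)^{1-\epsilon/2}$ from $\mathrm{OPT}\le7+c_2$ is NP-hard. Since $n=N^2+1$, part (b) follows. □

*Remark 1.* If $G$ has no edges, the construction has $\mathrm{OPT}=\Omega(n)$ for $d=3$ and $\mathrm{OPT}=\Omega(\log n)$ for $d=5$. Every posted-price ordering earns at most $2+1/M$, because $w^t\sum_{t'\ge t}g_{t'}\le2$. The ratios in Theorem 3 are therefore optimal for posted prices up to constant factors, without any complexity assumption.

## 5 Learning the best order-based auction

We now suppose, as in [12], that the seller knows the sets $W_i$ but can examine the distribution only through an oracle. Theorem 1 applies in this model. The next result shows that it is optimal up to factors polynomial in $n$ and $K$, even for an oracle that returns $R(\pi)$ exactly.

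**Theorem 7.** *Let $n,K\ge2$. Suppose that a randomized algorithm makes at most $q$ exact revenue queries and, on every $\lfloor n/2\rfloor$-wise independent instance, finds a best ordering with probability at least $1/2$. Then*
$$q\ge\frac{K^{n-1}-4}{16nK}.$$

*Proof.* Set $m=n-1$ and $\gamma=K^{-m}$. The buyer has value 1 or 2, each with probability $1/2$. There are $m$ signal bidders, each with $K$ fixed values in $(0,\gamma/2]$. In the *base instance*, the signal levels have the uniform distribution $U_0$ on $[K]^m$ and are independent of the buyer.

Call $y\in[K]^m$ a *secret* if at least $m/2$ of its coordinates are less than $K$. There are at least $K^m/2$ secrets. Let $e_k$ be the unit mass at level $k$, with $e_{K+1}=0$, and set
$$\mu_y=\bigotimes_{j=1}^m(e_{y_j}-e_{y_j+1}).$$
For a box $B(y')=\{x:x\le y'\}$, we have $\mu_y(B(y'))=1$ if $y'=y$, and $\mu_y(B(y'))=0$ otherwise. In particular, $\mu_y$ has total mass zero.

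In *instance $y$*, the signals have distribution $U_0+\gamma\mu_y$ when the buyer's value is 1, and $U_0-\gamma\mu_y$ when it is 2. Both are nonnegative. The joint distribution differs from the base instance by $\frac\gamma2(e_1-e_2)\otimes\mu_y$. More than $\lfloor n/2\rfloor$ factors of this product have total mass zero, so instance $y$ is $\lfloor n/2\rfloor$-wise independent.

Fix an ordering. For $p=1,2$, let $B_p$ be the set of signal vectors for which the buyer's price is at most $p$. Each $B_p$ is a box or is empty. In instance $y$, the buyer's expected payment is
$$U_0(B_1)+(U_0-\gamma\mu_y)(B_2\setminus B_1)=U_0(B_2)+\gamma\big(\mu_y(B_1)-\mu_y(B_2)\big).$$
Including the payments of the signals, the revenue is thus at most $1+\gamma/2$ unless $B_1=B(y)$.

On the other hand, consider the ordering that lists the signal points $(j,k)$ with $k\le y_j$, then $\perp$, the buyer's first point, the remaining signal points, and the buyer's second point. It earns at least $1+\gamma$. Every best ordering therefore has $B_1=B(y)$, and no ordering is best for two different secrets.

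It remains to see how little a query reveals. Let $C_{i,k}$ be the event that bidder $i$ is offered a price of at most $w_i^k$, and let $C_{i,0}=\emptyset$. Then
$$R(\pi)=\sum_{i,k}w_i^k\Big(\Pr[v_i\ge w_i^k,\ C_{i,k}]-\Pr[v_i\ge w_i^k,\ C_{i,k-1}]\Big).$$
Each $C_{i,k}$ is empty or is given by upper bounds on the other bidders' values. Hence $R(\pi)$ is a fixed linear combination of at most $4nK$ values of the joint cumulative distribution function. Each of these differs from its value in the base instance for at most one secret.

Fix the algorithm's random choices and run it on the base instance. For all but at most $4nKq$ secrets, it would receive the same answers and produce the same output. That output is correct for at most one secret. Averaging over the random choices and over the secrets gives $4nKq+1\ge K^m/4$. □

## 6 Conclusions

We have determined the approximability of the best order-based auction for dependent bidders. The threshold is $K$ for each fixed support size, and it is $n^2$ in terms of the number of bidders, up to an arbitrarily small loss in the exponent. For unrestricted $K$, limited independence lowers the threshold in three steps: to $n$, to $\log n$, and, at six-wise independence, to a constant. The polynomial learning bound of [12] does not extend even to $\lfloor n/2\rfloor$-wise independent values.

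Several questions remain. We have not tried to optimize the constant 14, and we do not know whether the problem has an approximation scheme for any fixed $d\ge6$. Theorem 6 uses large supports, and the best ratio as a function of $K$ under limited independence is open. Finally, Theorem 7 concerns exact optimization. It would be interesting to know how many revenue queries a computationally unbounded seller needs to come within a factor of $1+\epsilon$.
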